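# Hilbert Space Embeddings of Hyperbolic Dynamics Observed in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic system seen through a noisy sensor is a hidden Markov model (HMM) with a continuum of states and no transition density. We show that a kernel spectral algorithm can learn to predict such a process at a nearly parametric rate. We assume that the state follows an unknown $C^\infty$ diffeomorphism, in its physical equilibrium on a mixing uniformly hyperbolic attractor. An unknown $C^\infty$ function of the state is observed in Gaussian noise of known, arbitrarily large variance. For any $\gamma>0$, given a large enough memory parameter, the algorithm processes $m$ short windows of data in $O(m^{1+\gamma})$ operations. With high probability, its forecasts are within KL divergence $O(m^{-1+\gamma})$ of the Bayes-optimal ones, simultaneously at all times and for all histories that satisfy a mild growth condition. No rank, observability or identifiability condition is needed. The limiting exponent is optimal and independent of the state dimension. The constants depend on the system.

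## 1. Introduction

Many time series come from a deterministic mechanism that is measured partially and with error. Such a series is an HMM, and its best forecast is given by the Bayes filter. When the mechanism is unknown, the filter must be learned from the observations alone. Chaos makes this hard in two ways. Fitting trajectories is a severely nonconvex problem. Also, under Gaussian noise the hidden trajectory of a hyperbolic system cannot in general be recovered, even when the dynamics are known (Lalley, 1999; Lalley & Nobel, 2006).

Spectral algorithms need neither local search nor state recovery. Hsu et al. (2009) learn the observable operators (Jaeger, 2000) of a discrete HMM from one singular value decomposition (SVD). Song et al. (2010) moved this construction to Hilbert spaces, with one space for the observations and another for the hidden states. Their error bound after $t$ observations is $O_p(tm^{-1/4})$, and they asked for a KL bound independent of $t$.

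Their representation requires a finite-rank projection of the observation operator to be invertible. Related rank or inversion conditions appear in later work (Hefny et al., 2015; Kandasamy et al., 2016), including the time-uniform filtering guarantees of De Castro et al. (2017). Han et al. (2024) obtain optimal prediction rates without such conditions, for finitely many states. Park and Tu (2026) treat continuous states with process noise, but bound the error of truncating the history and leave learning aside.

For deterministic dynamics, the closest results concern consistency and stability. Steinwart and Anghel (2009) consistently learn the best forecast from one observation of the full state in bounded noise. McGoff et al. (2015) prove consistency of maximum likelihood in parametrized families. Oljača et al. (2021) prove that the filter of a known hyperbolic system forgets its initial condition exponentially fast. None of these gives a rate for learning the filter.

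We prove that, for smooth hyperbolic attractors observed in Gaussian noise of known variance, the predictive distribution can be learned with KL error $O(m^{-1+\gamma})$, uniformly in $t$ and in almost linear time (Theorem 2). The algorithm does not know the state space, its dimension, the dynamics or the sensor. Unlike in delay reconstruction (Takens, 1981), the sensor need not be generic.

The difficulty is that forgetting is only exponential. Accuracy $m^{-1/2}$ calls for a memory of $a\log m$ observations, with $a$ set by the system, and the usual bounds for regression on such long windows lose a power of $m$. We show that windows of length $\kappa\log m$, with $\kappa$ arbitrarily small, already determine what happens on long windows in a numerically stable way (Theorem 1). The proof keeps the hidden Hilbert space of Song et al., but takes it to be a space of distributions on which the observable operators are nearly compact. The algorithm then assembles long histories from short ones, truncating a single SVD at a different level for each scale.

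## 2. Preliminaries

A *word* $w=x_{1:t}$ is a sequence of vectors in $\mathbb R^d$, or in $\mathbb C^d$ when we say so. Its length is $|w|=t$, and $\|w\|^2=\sum_i|x_i|^2$. Juxtaposition denotes concatenation. We write $\nu$ for the standard Gaussian measure in any dimension, and all densities are relative to $\nu$. The constants $C$ and $c>0$ may change from line to line.

### 2.1. Hyperbolic systems as HMMs

We make the following assumptions throughout.

**Dynamics.** The map $f$ is a $C^\infty$ diffeomorphism of a compact Riemannian manifold $M$, and $\Omega\subset M$ is a topologically mixing hyperbolic (Axiom A) attractor. The hidden states satisfy $H_1\sim\pi$ and $H_{t+1}=f(H_t)$, where $\pi$ is the Sinai–Ruelle–Bowen (physical) measure on $\Omega$.

**Observations.** For a $C^\infty$ function $y:M\to\mathbb R^d$, we observe $X_t=y(H_t)+\xi_t$. The $\xi_t$ are i.i.d. $N(0,I)$ and independent of $H_1$. We put $R=\sup|y|$.

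Any known nonsingular noise covariance reduces to this case by rescaling. Examples include mixing Anosov maps and the solenoid and Plykin attractors. The measure $\pi$ may be singular.

### 2.2. Observable representation

Define
$$g_x(h)=e^{x\cdot y(h)-|y(h)|^2/2},\qquad G_{x_{1:t}}=\prod_{i=1}^t g_{x_i}\circ f^{i-1}.$$
The density of a word is $p(w)=\pi(G_w)$, and the predictive density is $p(x|w)=p(wx)/p(w)$. For real $x$,
$$e^{-R|x|-R^2/2}\le g_x\le e^{R|x|}.\tag{1}$$
Hence, for $0<\varepsilon\le1$,
$$|\log p(uwu')-\log p(w)|\le\varepsilon\|uu'\|^2+R^2|uu'|/\varepsilon.\tag{2}$$

Fix a sufficiently small neighborhood $O$ of $\Omega$ with $f(\bar O)\subset O$. Fix a smooth $\chi:M\to[0,1]$ that is supported in $O$ and equals $1$ on $f(\bar O)$. The observable operators act on functions by
$$\mathcal A_xv=\chi\,g_x\,(v\circ f),\qquad \mathcal A_{x_{1:t}}=\mathcal A_{x_1}\cdots\mathcal A_{x_t}.$$
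Their adjoints update beliefs. For nonempty $w$ we have $\mathcal A_wv=\chi G_w\,(v\circ f^{|w|})$, so
$$p(w)=\pi(\mathcal A_w\chi).\tag{3}$$
The transition operator $\mathcal T=\int\mathcal A_x\,d\nu(x)$ is $v\mapsto\chi\,(v\circ f)$. It satisfies $\mathcal T\chi=\chi$ and $\pi\mathcal T=\pi$.

## 3. Hilbert Space Embeddings of Hyperbolic Systems

### 3.1. Hilbert space embeddings

On $\mathbb R^N$ we use the feature map $\varphi(u)=(\mathrm{He}_\alpha(u)/\sqrt{\alpha!})_{|\alpha|\le D}$ of Hermite polynomials, with kernel $k(u,u')=\langle\varphi(u),\varphi(u')\rangle$. Its reproducing kernel Hilbert space $\mathcal F$ consists of the polynomials of degree at most $D$, with the norm of $L^2(\nu)$. The mean embedding of a square-integrable density is its orthogonal projection onto $\mathcal F$.

For $u\in\mathbb C^N$ and $0<\varepsilon\le1/4$,
$$\|\varphi(u)\|\le\varepsilon^{-D/2}\,2^{N/2}\,e^{\varepsilon\|u\|^2}.\tag{4}$$
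To see this, write $\mathrm{He}_\alpha(u)=\mathbb E(u+iZ)^\alpha$ with $Z\sim\nu$. Then use $\sum_{|\alpha|\le D}|v^\alpha|^2/\alpha!\le\varepsilon^{-D}e^{\varepsilon\|v\|^2}$ and $\mathbb Ee^{\varepsilon\|Z\|^2}\le2^{N/2}$. By Cauchy–Schwarz, (4) also bounds the value at $u$ of any polynomial of degree at most $D$ and unit norm.

### 3.2. Covariance operators

Fix a window length $L$ and let $\mathcal L=L^2(\mathbb R^{dL},\nu)$. Let $\mathcal C_w$ be the integral operator on $\mathcal L$ with kernel $(u,u')\mapsto p(uwu')$. It couples a past $u$ to a future $u'$ across the word $w$. We drop the subscript when $w$ is empty.

The training data are $m$ i.i.d. copies of $X_{1:3L}$. For $|z|\le L$, read from the $l$-th copy three consecutive segments $U^l,Z^l,U'^l$ of lengths $L,|z|,L$, and set
$$\hat{\mathcal C}_z=\frac1m\sum_{l=1}^mk(z,Z^l)\,\varphi(U^l)\otimes\varphi(U'^l).\tag{5}$$
Here $k=1$ on empty words. We regard this matrix as an operator on $\mathcal L$ that vanishes on $\mathcal F^\perp$.

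### 3.3. Hilbert space observable representation

Spectral methods usually assume that short windows reveal the hidden state. The next theorem replaces that assumption. It says that whatever is nearly invisible on windows of length $L$ stays nearly invisible on each much longer word. For a function $F$ on words, let $\|F\|_L$ be its $L^2(\nu)$ norm on words of length $L$.

**Theorem 1.** *Under the assumptions of Section 2.1, for every $\varepsilon>0$ there are a Hilbert space $\mathcal G\supset C^\infty(M)$ and a constant $C$ with the following properties. The functional $\pi$ is bounded on $\mathcal G$, and $\|\mathcal A_w\|\le Ce^{\varepsilon\|w\|^2}p(w)$. Moreover, let $F(w)=\alpha(\mathcal A_wv)$, where $\alpha\in\mathcal G^*$, $v\in\mathcal G$, and either $\alpha=\pi$ or $v=\chi$. Then for all $L\ge1$ and all real words $w$,*
$$|F(w)|\le C\,p(w)\,e^{\varepsilon(L+|w|+\|w\|^2)}\Big(\|F\|_L+e^{-L/\varepsilon}\|\alpha\|\|v\|\Big).\tag{6}$$

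The amplification in (6) has an arbitrarily small exponential rate, while the remainder decays at an arbitrarily large one. The proof is in Appendix C. The space $\mathcal G$ is used only in the analysis.

### 3.4. Kernel spectral algorithm

The algorithm has a memory parameter $a\ge1$, an accuracy parameter $\gamma\in(0,1)$ and a window parameter $\kappa>0$. With $n=\log m$ and $b=\gamma/(300a^2)$, set
$$T=\lceil an\rceil,\qquad L=\lceil\kappa n\rceil,\qquad D=\lceil b^2n\rceil,\qquad \eta_j=m^{-1/2+\gamma/8+j\sqrt\kappa}.$$

---

**Algorithm 1** Kernel Spectral Algorithm with Graded Truncation

**In:** $m$ windows of length $3L$, and a history $x_{1:t}$.
**Out:** a polynomial $\hat\mu$ that estimates $p(\cdot|x_{1:t})$.

1. For each middle length $0,\dots,L$, average $\varphi(U^l)\otimes\varphi(Z^l)\otimes\varphi(U'^l)$ over $l$. These tensors give (5) for every $|z|\le L$.
2. Compute the SVD of $\hat{\mathcal C}$. Let $\hat{\mathcal C}^\dagger_\eta$ be the pseudoinverse that keeps only the singular values above $\eta$.
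3. For $2^jL<|w|\le2^{j+1}L$ with $j\ge0$, split $w=w'w''$ with $|w'|=2^jL$. Define recursively $\hat{\mathcal C}_w=\hat{\mathcal C}_{w'}\,\hat{\mathcal C}^\dagger_{\eta_j}\,\hat{\mathcal C}_{w''}$.
4. Let $w$ be the last $\min(t,T)$ observations, and compute the polynomial $\hat{\mathcal C}_w^\top1$ of the future window. Integrate out all but its first observation against $\nu$. Return the result divided by its integral, or $1$ if that integral is zero.

---

With a single threshold, step 3 would be the operator product of Hsu et al. and Song et al., applied to blocks. Our thresholds increase with the scale, so that each one matches the error accumulated in the two factors it joins.

### 3.5. Predicting future observations

The linear Hermite coefficients of $\hat\mu$ estimate $\mathbb E[X_{t+1}|x_{1:t}]$. To obtain a probability density $\hat p(\cdot|x_{1:t})$, clip $\hat\mu(x)$ to $[e^{-a|x|-a^2/2},e^{a|x|}]$ and normalize. The operation counts below are for $\hat\mu$ and do not include this $d$-dimensional normalizing integral.

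### 3.6. Sample complexity

Fix $B\ge2R^2+4d+8$. Call a history $x_{1:t}$ *regular* if
$$\|x_{t-j+1:t}\|^2\le B(j+\log m)\qquad\text{for }1\le j\le t.$$
A regular history need not be typical of the system. For example, every sequence with $|x_i|^2\le B$ is regular.

**Theorem 2.** *Under the assumptions of Section 2.1, there is an $a_0$, depending on the system and on $B$, such that the following holds. Let $a\ge a_0$, $\gamma\in(0,1)$ and $0<\kappa\le\kappa_0(a,\gamma,d)$, and let $m$ be sufficiently large. With probability at least $1-1/m$, simultaneously for all $t\ge0$ and all regular $x_{1:t}$,*
$$\|\hat\mu-p(\cdot|x_{1:t})\|^2_{L^2(\nu)}\le m^{-1+\gamma},\qquad \mathrm{KL}\big(p(\cdot|x_{1:t})\,\|\,\hat p(\cdot|x_{1:t})\big)\le m^{-1+\gamma}.$$
*Furthermore,*
$$\sup_{t\ge0}\ \mathbb E\,\mathrm{KL}\big(p(\cdot|X_{1:t})\,\|\,\hat p(\cdot|X_{1:t})\big)=O(m^{-1+\gamma}).$$
*Training takes $O(m^{1+\gamma})$ arithmetic operations, and each $\hat\mu$ takes $O(m^\gamma)$.*

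The proof is in Appendix D. The exponent $1$ cannot be increased. Already for constant $y$ the task is a Gaussian location problem, whose minimax KL risk from $3Lm$ observations has order $1/(Lm)$.

### 3.7. Learning from one sequence

Theorem 2 also holds when the windows are cut from one trajectory with gaps $\lceil n^2\rceil$, so that $O(m\log^2m)$ observations are used in total (Appendix D). Since the guarantee is simultaneous over histories, the trajectory being forecast may be the training trajectory itself.

## 4. Conclusion

A smooth hyperbolic system observed in Gaussian noise of known variance can be forecast with the same sample exponent as an unknown constant, and linear algebra suffices to do it. Smoothness supplies the stability that spectral methods usually obtain from a rank assumption.

The result is asymptotic: our $\kappa_0$ is very small, and the required sample size is not explicit. Finite smoothness, unknown noise laws, flows and nonuniformly hyperbolic systems are not covered.

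## Appendix A. Consequences of symbolic dynamics

We use the following classical facts (Bowen, 1975, Chapters 1, 3 and 4; Ruelle, 1978). There is a mixing two-sided subshift with nearest-neighbor constraints and shift $\sigma$. There is a Hölder map $\iota$ from it onto $\Omega$ with $\iota\sigma=f\iota$, and an invariant measure $\mathbb P$ that $\iota$ carries to $\pi$. They satisfy:

- **(F1)** For some Hölder function $V$, given the symbols outside a finite interval, the admissible fillings $\omega$ have probabilities proportional to $\exp\sum_iV(\sigma^i\omega)$. Only differences of these sums matter, and they converge.
- **(F2)** Cylinders $I,I'$ on intervals separated by a gap $g$ satisfy $|\mathbb P(I\cap I')-\mathbb P(I)\mathbb P(I')|\le C\rho^g\,\mathbb P(I)\mathbb P(I')$.
- **(F3)** The local stable manifolds of $\Omega$ cover $O$. For a cylinder $I$ on times $0,\dots,t-1$, those through $\iota(I)$ fill a set of volume at most $C\mathbb P(I)$. This is the volume lemma combined with the Gibbs property.
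- **(F4)** For almost every point of $O$, time averages of continuous functions converge to their $\pi$-averages.

We take $\rho<1$ large enough to serve also as the rate in the Hölder bounds and in the contraction along stable manifolds.

**Lemma 3.** *For real words,*
$$\Big|\log p(z_1\cdots z_j)-\sum_i\log p(z_i)\Big|\le C\sum_i(1+\|z_i\|),\qquad\int\chi G_w\,dh\le e^{C(1+\|w\|)}p(w).$$

*Proof.* Fix $g$ with $C\rho^g\le1/2$ in (F2). Suppose that two symbol sequences agree at the times occupied by $z=x_{1:t}$, except perhaps the last $g$. Their values of $\log G_z$ then differ by at most
$$C\sum_i(1+|x_i|)(\rho^i+\rho^{t-i})\le C(1+\|z\|).$$
So, up to factors $e^{\pm C(1+\|z_i\|)}$, the likelihoods of the $z_i$ are functions of intervals separated by gaps $g$. Applying (F2) repeatedly gives the first claim.

The same oscillation bound holds along local stable manifolds. Summing (F3) over cylinders gives the second claim. ∎

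The next lemma is a pathwise form of filter stability (compare Oljača et al., 2021). Its proof combines random bonds, as in Berbee (1987), with the exchange argument of van den Berg (1993).

**Lemma 4.** *There are $C,c>0$, depending on the system and on $B$, such that for $t>T\ge\log m$ and regular $x_{1:t}$,*
$$\|p(\cdot|x_{1:t})-p(\cdot|x_{t-T+1:t})\|_{L^2(\nu)}\le Ce^{-cT}.$$

*Proof.* Place the history at negative times and the forecast at time $0$. Put $N=\lfloor T/4\rfloor$, which we may assume is large. Both forecasts are posterior means of the bounded Hölder map $\omega\mapsto g_{\cdot}(\iota\omega)\in L^2(\nu)$. It therefore suffices to show that the two posterior laws of $\omega_{[-N,N]}$ are $Ce^{-cT}$-close in total variation.

*Reduction to boundary conditions.* Condition on the symbols outside $[-2N,2N]$. By (F1), the conditional weights are $\exp\sum_iV_i$. Here $V_i$ is $V\circ\sigma^i$, plus $\log g_{x_i}\circ\iota\sigma^i$ if time $i$ is observed.

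For $i<-T$, regularity gives $|x_i|\le\sqrt{2B|i|}$. The terms with $|i|>T$ thus vary by at most $Ce^{-cT}$ in total over the fillings, and we discard them. The remaining terms are the same for both posteriors. It remains to compare two arbitrary boundary conditions.

Telescope the infima of $V_i$ over cylinders centered at $i$. This gives $V_i=\mathrm{const}+\sum_{j\ge0}V_{ij}$, where $V_{ij}$ depends only on the *bond* $[i-j,i+j]$ and $0\le V_{ij}\le c_i\rho^j$. Here $c_i=C(1+|x_i|)$, with $x_i=0$ at unobserved times. Regularity gives $\sum_{|i|\le T}c_i\le CN$.

*Exchange.* Draw $\omega$ and $\omega'$ independently under the two boundary conditions. In each copy, open the bonds independently with probabilities $1-e^{-V_{ij}}$. The joint weight of an admissible sequence and its open bonds is $\prod_{\rm open}(e^{V_{ij}}-1)$.

Call $k$ a *cut* if $\omega_k=\omega'_k$ and no open bond of either copy contains $k$. Suppose that there are cuts in both $[-2N,-N)$ and $(N,2N]$. Swap, between the copies, all symbols and bonds strictly between the outermost such cuts. This is a weight-preserving involution, and it exchanges the two restrictions to $[-N,N]$. The total variation distance is therefore at most the probability that one side has no cut.

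*Existence of cuts.* Call a bond long if $j>j_0$, and let $Y$ be the total length of the open long bonds in both copies. Choose $\lambda>0$ with $\rho e^{2\lambda}<1$. For a large constant $j_0$,
$$\mathbb Ee^{\lambda Y}\le\exp\Big(2\sum_ic_i\sum_{j>j_0}\rho^je^{\lambda(2j+1)}\Big)\le e^{\lambda N/100}.$$
Thus $Y\le N/50$ except with probability $e^{-cN}$. Condition on such a state of the long bonds. We also take $j_0$ larger than the mixing time of the subshift.

Divide each side into cells of length $4j_0+1$. At most $5Y/(4j_0+1)$ cells meet an open long bond. By Markov's inequality, at least $cN$ of the other cells on each side have $\sum c_i\le C$, where the sum is over sites within distance $j_0$ of the cell.

In such a cell, given the symbols outside it, the admissible fillings have comparable weights, and any symbol can occur at the center. So the copies agree at the center with conditional probability at least $c$.

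Given $\omega$ and $\omega'$, all short bonds through the center are closed with probability at least $c$. These events are independent across cells, since the bonds involved lie inside the cells. Hence a side has no cut with probability at most $e^{-cN}$. ∎

## Appendix B. The hidden Hilbert space

Write $\|\cdot\|_{\rm ess}$ for the distance to the compact operators. From now on, Hilbert spaces are complex.

Spaces on which hyperbolic transfer operators have small essential spectrum are due to Gouëzel and Liverani (2006) and Baladi and Tsujii (2007). We use the construction of Faure et al. (2008, Theorem 1), which is stated for Anosov maps, and localize it to the attractor.

**Lemma 5.** *For every $\theta>0$ there is a Hilbert space $\mathcal G$ of distributions, in which $C^\infty(M)$ is dense, with the following property. For every $\psi\in C^\infty(M)$, the operator $\psi\mathcal T$ is bounded, depends continuously on $\psi$, and satisfies $\|\psi\mathcal T\|_{\rm ess}\le\theta\sup|\psi|$.*

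*Proof.* We use three facts about pseudodifferential operators of variable order (Faure et al., 2008, Appendix A):

- A positive elliptic symbol $A$ has an invertible quantization $\hat A$, up to terms of lower order.
- Principal symbols multiply under composition, and transform by the cotangent lift under a diffeomorphism.
- The essential $L^2$ norm of an operator of order zero is at most the limit superior, at infinite frequency, of the modulus of its principal symbol.

Let $\Phi(h,\xi)=(f(h),(Df^\top)^{-1}\xi)$. Over $\Omega$, split $\xi=\xi_++\xi_-$ and use adapted norms, so that $\Phi$ expands $\xi_+$ and contracts $\xi_-$ by at least a factor $\lambda>1$. Put $N=\max(|\xi_+|,|\xi_-|)$ and $q=(|\xi_+|-|\xi_-|)/N$. For small $\delta>0$, the inequality $q\ge-3\delta$ implies $q\circ\Phi\ge3\delta$. Also $N\circ\Phi\ge\lambda N$ where $q\ge0$, and $N\circ\Phi\le N/\lambda$ where $q\circ\Phi\le0$.

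Approximate $N$ and $q$ by smooth homogeneous functions on $T^*M\setminus0$, and decrease $\lambda$ slightly. If $O$ is small enough, independently of $\theta$, then over $O$
$$q\ge-2\delta\Rightarrow q\circ\Phi\ge2\delta,\qquad q\ge\delta\Rightarrow N\circ\Phi\ge\lambda N,\qquad q\circ\Phi\le-\delta\Rightarrow N\circ\Phi\le N/\lambda.$$

Let $\tau$ be smooth, odd and nondecreasing, with $\tau(\delta)=1/2$ and $\tau=1$ on $[2\delta,\infty)$. For $s>0$ and large $\xi$, set $e=s\,\tau(q)$ and $A=N^e$. At each point over $O$, either $e\circ\Phi=s$ or $e=-s$. In particular $e\le e\circ\Phi$.

Suppose that $e\circ\Phi=s$. If $q\ge\delta$, then $A/(A\circ\Phi)\le\lambda^{-s}$. Otherwise $e\le s/2$ and this ratio is $O(N^{-s/2})$. If instead $e=-s$, the same two bounds hold according to whether $q\circ\Phi\le-\delta$ or not.

Take $\mathcal G=\hat A^{-1}L^2(M)$, and let $\mathcal Kv=v\circ f$. Then
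$$\hat A\psi\mathcal T\hat A^{-1}=\big[\hat A\,\psi\chi\,(\mathcal K\hat A^{-1}\mathcal K^{-1})\big]\mathcal K.$$
The bracket is smoothing away from the support of $\chi$. It therefore has order zero, and its principal symbol is $\psi\chi A/(A\circ\Phi)$. Thus $\|\psi\mathcal T\|_{\rm ess}\le\lambda^{-s}\|\mathcal K\|_{L^2}\sup|\psi|$, and we take $s$ large. Continuity in $\psi$ follows from the closed graph theorem. ∎

In particular, $x\mapsto\mathcal A_x=g_x\mathcal T$ is an entire operator-valued function on $\mathbb C^d$.

**Lemma 6.** *For every $\varepsilon>0$ and $0<\theta\le1/2$, the space $\mathcal G$ can be chosen so that $\pi\in\mathcal G^*$ and, for some $C_0\ge1$ and all complex words,*
$$\|\mathcal A_w\|\le C_0e^{\varepsilon\|w\|^2}p(\operatorname{Re}w),\qquad\|\mathcal A_w\|_{\rm ess}\le\theta^{|w|}e^{\varepsilon\|w\|^2}p(\operatorname{Re}w).$$

*Proof.* Let $\beta(x)=\exp(\varepsilon|x|^2/2-R|x|-R^2/2)$, and extend $\beta$ multiplicatively to words. By (1), every subword $u$ of $w$, including the empty one, satisfies
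$$\frac{\beta(w)}{\beta(u)}\,p(\operatorname{Re}u)\le e^{\varepsilon\|w\|^2/2}p(\operatorname{Re}w).\tag{7}$$

The functions $g_x/\beta(x)$ tend to zero in $C^\infty(M)$ as $|x|\to\infty$, so they form a precompact family. By Lemma 5 we can choose $\mathcal G$ so that $\mathcal T$ and the operators $\mathcal A_x/\beta(x)$ form a norm-precompact family with essential norms at most $\theta/2$.

Smooth functions are dense in $\mathcal G$. Integration against smooth functions separates the points of $\mathcal G$, so these functionals are dense in $\mathcal G^*$. Hence
$$\mathcal A_x/\beta(x)=S_x+J_x,\qquad\|S_x\|\le\theta,$$
where $J_x$ belongs to a fixed finite set of finite-rank operators $v\mapsto\sum_ie_i\int e_i'v\,dh$ with smooth $e_i,e_i'$. Together with (7), this gives the bound on the essential norm.

Now expand $\mathcal A_w/\beta(w)$ according to the first and last factors $J$. The terms with at most one $J$ have total norm at most $C$. Each other term has the form
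$$S\cdots S\,J\,\frac{\mathcal A_u}{\beta(u)}\,J'\,S\cdots S$$
for a subword $u$. Since $|G_u|=G_{\operatorname{Re}u}$, Lemma 3 gives $\|J\mathcal A_uJ'\|\le Ce^{C\|w\|}p(\operatorname{Re}u)$. The outer factors sum as two geometric series. Now (7) and $e^{C\|w\|}\le C'e^{\varepsilon\|w\|^2/2}$ give the norm bound.

The same expansion shows that $\sup_j\|\mathcal T^j\|<\infty$. By (F4), for smooth $v$ the Cesàro means of $\int\mathcal T^jv\,dh$ converge to $\pi(v)\int\chi\,dh$. So $\pi$ is bounded on $\mathcal G$. ∎

## Appendix C. Proof of Theorem 1

We show that a high moment of $F$ over words, as a function of the word length, nearly satisfies a scalar linear recurrence. Expressing even moments through tensor powers is familiar for finite automata (Cortes et al., 2007). The recurrence plays the role of the Cayley–Hamilton theorem.

It suffices to prove (6) for small $\varepsilon$, with $O(\varepsilon)$ in its first exponent, where the implied constant depends only on $R$ and $d$. Normalize $\|\alpha\|\|v\|=1$ and put $\Delta=\|F\|_L+e^{-L/\varepsilon}$.

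Since $\pi\mathcal T=\pi$ and $\mathcal T\chi=\chi$, we have either $F(w)=\int F(xw)\,d\nu(x)$ or $F(w)=\int F(wx)\,d\nu(x)$. Thus $\|F\|_i$ is nondecreasing in $i$. By the same identity and (2), it is enough to treat words whose length is a multiple of a fixed integer $\ell$.

Apply Lemma 6 with $\varepsilon'=(\varepsilon/2)e^{-2/\varepsilon^3}$ in place of $\varepsilon$. We will choose $\theta$ first and then $\ell$. For complex words $z$ of length $\ell$, define
$$\mathcal B_z=\frac{\mathcal A_z}{C_0e^{2\varepsilon\|z\|^2}p(\operatorname{Re}z)},\qquad\text{so that}\quad\|\mathcal B_z\|\le1,\quad\|\mathcal B_z\|_{\rm ess}\le\theta^\ell.$$
Fix an integer $r\ge1/\varepsilon$ with $\varepsilon^{-d/r}\le e^\varepsilon$. Let $\lambda$ be the complex Gaussian probability measure with Lebesgue density proportional to $e^{-\|z\|^2}$, and set
$$s_j=\int|\alpha(\mathcal B_{z_1}\cdots\mathcal B_{z_j}v)|^{2r}\,d\lambda(z_1)\cdots d\lambda(z_j).$$

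**Step 1: short words.** On complex words $u$ of length $i\le L$, the function $F$ is entire. Lemma 6 and (2) give
$$|F(u)|\le C_0e^{2\varepsilon'\|u\|^2+R^2i/\varepsilon'}.$$
Apply Cauchy's estimate to $\zeta\mapsto F(\zeta u)$ on the circle $|\zeta|=e^{1/\varepsilon^3}$. The Taylor polynomial $F_0$ of degree $\lceil\varepsilon^2L\rceil$ then satisfies
$$|F(u)-F_0(u)|\le C_0e^{-L/\varepsilon}e^{\varepsilon\|u\|^2+R^2i/\varepsilon'}.$$

Integrate this bound over real $u$ to compare $\|F_0\|_i$ with $\|F\|_i\le\|F\|_L$, and then apply (4) to $F_0$. Since $\varepsilon\log(1/\varepsilon)\le1$, we obtain
$$|F(u)|\le Ce^{\varepsilon L+C_1i}e^{\varepsilon\|u\|^2}\Delta.$$
Here $C_1$ depends only on $\varepsilon,R,d$, and not on $\theta$ or $\ell$.

For $u=z_1\cdots z_j$, (2) shows that the denominators of the $\mathcal B_z$ multiply to at least $e^{\varepsilon\|u\|^2-R^2i/\varepsilon}$. Put $c_1=\varepsilon/(1+C_1+R^2/\varepsilon)$ and $k=\lfloor c_1L/\ell\rfloor$. Then
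$$s_j^{1/2r}\le Ce^{2\varepsilon L}\Delta\qquad(j\le k).\tag{8}$$
Now fix $\theta\le1/2$ with $\theta^{c_1/4r}\le e^{-1/\varepsilon}$. This fixes $\mathcal G$ and $C_0$.

**Step 2: the recurrence.** On $\mathcal G^{\otimes r}\otimes\bar{\mathcal G}^{\otimes r}$, where the bar denotes the conjugate space, let
$$\mathcal W=\int\mathcal B_z^{\otimes r}\otimes\bar{\mathcal B}_z^{\otimes r}\,d\lambda(z).$$
Then $\|\mathcal W\|\le1$, and $s_j$ is a matrix coefficient of $\mathcal W^j$ between two fixed unit vectors.

The essential norm of $\mathcal B_z$ is the infimum of $\|\mathcal B_z-\mathcal B_z\Pi\|$ over finite-rank orthogonal projections $\Pi$. Replacing the $2r$ factors one at a time gives $\|\mathcal W\|_{\rm ess}\le2r\theta^\ell$. Take $\ell$ large enough that this is less than $\vartheta=\theta^{\ell/2}$.

The spectrum of $\mathcal W$ in $|\zeta|\ge\vartheta$ consists of finitely many eigenvalues $\zeta_1,\dots,\zeta_N$, listed with algebraic multiplicity. All lie in the closed unit disc, and
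$$\Big\|\mathcal W^j\prod_i(\mathcal W-\zeta_i)\Big\|\le C\vartheta^j.$$
Let $\mathsf S$ be the shift on sequences, and suppose that $k\ge N$. The sequence $\prod_i(\mathsf S-\zeta_i)s$ is then bounded by $C\vartheta^k$ from index $k-N$ onward.

Remove the factors $\mathsf S-\zeta_i$ one at a time, by summing from that index. Each removal costs a factor of at most $j+1$, plus an initial value that is a bounded combination of $s_{k-N},\dots,s_k$. Hence, for all $j$,
$$s_j\le C(j+1)^N\big(\max_{i\le k}s_i+\vartheta^k\big).$$
This also holds when $k<N$, because $s_j\le1$. Our choice of $\theta$ gives $\vartheta^{k/2r}\le Ce^{-L/\varepsilon}$. With (8), we conclude that
$$s_j^{1/2r}\le Ce^{\varepsilon j}e^{2\varepsilon L}\Delta\qquad\text{for all }j.\tag{9}$$

**Step 3: a single long word.** Let $w=z_1\cdots z_j$ be real, of length $t=j\ell$. As $F$ is entire, $|F(w)|^{2r}$ is at most the average of $|F|^{2r}$ over the polydisc of radius $\varepsilon$ around $w$. At a point $\tilde w$ of this polydisc:

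- $\|\tilde w\|^2\le2\|w\|^2+2\varepsilon^2dt$;
- $p(\operatorname{Re}\tilde z_i)\le e^{R\varepsilon\sqrt d\,\ell}p(z_i)$ for each block;
- the uniform distribution has density $\varepsilon^{-2dt}e^{\|\tilde w\|^2}$ relative to $\lambda^{\otimes j}$.

Taking $2r$-th roots and using the choice of $r$,
$$|F(w)|\le C_0^j\,e^{O(\varepsilon)(t+\|w\|^2)}\,s_j^{1/2r}\prod_ip(z_i).$$
Lemma 3 gives $\prod_ip(z_i)\le C_2^je^{\varepsilon\|w\|^2}p(w)$, with $C_2$ independent of $\ell$. We also require $\ell$ to be large enough that $C_0C_2\le e^{\varepsilon\ell}$. Then (9) gives (6). The other assertions of the theorem are in Lemma 6. ∎

## Appendix D. Proof of Theorem 2

Take $a_0=\max(R,B,1/c)$, with $c$ from Lemma 4. Call a real word *tame* if $|w|\le T$ and $\|w\|^2\le3a^2n$. The last $\min(t,T)$ observations of a regular history form a tame word, and so do all their subwords.

Every smallness condition on $\kappa$ below depends only on $a,\gamma,d$. We take $m$ large throughout.

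**Lemma 7.** *With probability at least $1-(L+1)/m^2$, all tame $z$ with $|z|\le L$ satisfy*
$$\|\hat{\mathcal C}_z-\mathcal C_z\|\le m^{-1/2+\gamma/10}p(z).$$

*Proof.* We have $b^{-D}\le m^b/b$. For small $\kappa$, each factor $e^{O(L)}$ below is at most $m^{b/4}$, since its implied constant depends only on $a,b,d$.

*Sampling error.* Put $q=1/(8b)$. A training window $X$ satisfies $\mathbb Ee^{\|X\|^2/8}\le e^{O(L)}$. By (4) with $\varepsilon=b$, the tensor $\varphi(U)\otimes\varphi(Z)\otimes\varphi(U')$ thus has $L^q$ norm at most $m^{2b}$.

By the Marcinkiewicz–Zygmund inequality in Hilbert space, the error of its empirical mean has $L^q$ norm at most $C_qm^{-1/2+2b}$. By Markov's inequality, the error is at most $Cm^{-1/2+18b}$ except with probability $m^{-2}$. Take a union bound over the $L+1$ middle lengths. Contracting with $\varphi(z)$ costs a further factor $m^be^{b\|z\|^2}$.

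*Bias.* Given the hidden state, the density of $(U,Z,U')$ is a product of three functions of the form $e_v(u)=e^{u\cdot v-\|v\|^2/2}$, with $\|v\|^2\le a^2L$. The expectation of (5) replaces each of them by its Hermite truncation at degree $D$.

The degree-$j$ component of $e_v$ has norm $\|v\|^j/\sqrt{j!}\le s^{-j/2}e^{s\|v\|^2/2}$ for every $s>0$. Choose $s=b^{-1}e^{2/b^2}$ and sum over $j>D$. The discarded tail has norm at most $m^{-1+b}$. Applying (4) to each component shows that the value of the tail at $z$ is at most $m^{-1+b}e^{b\|z\|^2}$.

Also $\|e_v\|\le m^b$ and $e_v(z)\le m^be^{b\|z\|^2}$. So the bias is at most $3m^{-1+3b}e^{b\|z\|^2}$.

Finally, (2) gives $1/p(z)\le m^be^{b\|z\|^2}$. The total error, divided by $p(z)$, is therefore at most $Cm^{-1/2+20b+6a^2b}\le m^{-1/2+\gamma/10}$. ∎

The following estimate is of the kind used for pseudoskeleton approximations (Goreinov et al., 1997).

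**Lemma 8.** *Let $\|E\|,\|E'\|\le K$ with $K\ge1$, and let $\hat H$ have finite rank. Suppose that $\|\hat H-H\|$, $\|\hat U-EH\|$ and $\|\hat V-HE'\|$ are at most $\eta$. Then*
$$\|\hat U\hat H^\dagger_\eta\hat V-EHE'\|\le10K^2\eta.$$

*Proof.* Write $\hat U=E\hat H+\Delta$ and $\hat V=\hat HE'+\Delta'$, where $\|\Delta\|,\|\Delta'\|\le2K\eta$. The error equals
$$E(\hat H\hat H^\dagger_\eta\hat H-H)E'+\Delta\hat H^\dagger_\eta\hat HE'+E\hat H\hat H^\dagger_\eta\Delta'+\Delta\hat H^\dagger_\eta\Delta'.$$
The four terms have norms at most $2$, $2$, $2$ and $4$ times $K^2\eta$. ∎

**Factoring the covariance operators.** Apply Theorem 1 with $\varepsilon=\kappa\le1/16$, so that $e^{-L/\varepsilon}\le1/m$. Define $P:\mathcal G\to\mathcal L$ and $Q:\mathcal L\to\mathcal G$ by
$$(Pv)(u)=\pi(\mathcal A_uv),\qquad Q\psi=\int\psi(u)\,\mathcal A_u\chi\,d\nu(u).$$
By (3), $\mathcal C_w=P\mathcal A_wQ$.

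Apply the theorem to the words $u$, $uw$ and $wu$, use (2) with $\varepsilon=1/16$, and integrate the squares over $u$. We obtain a number $K=m^{O(\kappa)}\ge1$, whose implied constant depends only on $a$ and $d$, such that $\|P\|,\|Q\|\le K$. For tame $w$ we also obtain $\|\mathcal A_w\|\le Kp(w)$ and
$$\|P\mathcal A_wv\|\le Kp(w)\Big(\|Pv\|+\frac{\|v\|}m\Big),\qquad\|\alpha\mathcal A_wQ\|\le Kp(w)\Big(\|\alpha Q\|+\frac{\|\alpha\|}m\Big).$$

To absorb the remainders, work on $\mathcal L\oplus\mathcal G$, extending $\mathcal C_w$ and $\hat{\mathcal C}_w$ by zero. Set
$$\tilde Pv=(Pv,v/m),\qquad\tilde Q(\psi,v)=Q\psi+v/m,\qquad\tilde{\mathcal C}_w=\tilde P\mathcal A_w\tilde Q.$$
Then $\|\tilde{\mathcal C}_w-\mathcal C_w\|\le3K^2p(w)/m$. Moreover,
$$\|\tilde P\mathcal A_wv\|\le3Kp(w)\|\tilde Pv\|,\qquad\|\alpha\mathcal A_w\tilde Q\|\le3Kp(w)\|\alpha\tilde Q\|.$$

The map $\tilde Pv\mapsto\tilde P\mathcal A_wv$, extended by zero on the orthogonal complement of its domain, is therefore a bounded operator $E_w$. The same argument for adjoints gives $E'_w$. Thus
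$$\tilde P\mathcal A_w=E_w\tilde P,\qquad\mathcal A_w\tilde Q=\tilde QE'_w,\qquad\|E_w\|,\|E'_w\|\le3Kp(w).$$
In particular $\tilde{\mathcal C}_{w'}=E_{w'}\tilde{\mathcal C}$, $\tilde{\mathcal C}_{w''}=\tilde{\mathcal C}E'_{w''}$ and $\tilde{\mathcal C}_{w'w''}=E_{w'}\tilde{\mathcal C}E'_{w''}$.

**Induction over scales.** On the event of Lemma 7, we claim that
$$\|\hat{\mathcal C}_w-\tilde{\mathcal C}_w\|\le\eta_jp(w)\qquad\text{for tame }w\text{ with }|w|\le2^jL.\tag{10}$$
The case $j=0$, which includes the empty word, follows from Lemma 7.

For the inductive step, let $w=w'w''$ as in the algorithm. Divide the two factors by $p(w')$ and $p(w'')$, and apply Lemma 8 and then Lemma 3:
$$\|\hat{\mathcal C}_w-\tilde{\mathcal C}_w\|\le90K^2\eta_j\,p(w')p(w'')\le90K^2e^{O(\sqrt n)}\eta_j\,p(w).$$
Since $K=m^{O(\kappa)}$, this is at most $m^{\sqrt\kappa}\eta_jp(w)=\eta_{j+1}p(w)$ for small $\kappa$. This proves (10).

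At most $\log_2(4a/\kappa)$ doublings are needed, a number independent of $m$. Take $\kappa$ so small that $\sqrt\kappa\log_2(4a/\kappa)\le\gamma/8$. Then every tame word satisfies
$$\|\hat{\mathcal C}_w-\mathcal C_w\|\le2m^{-1/2+\gamma/4}p(w).\tag{11}$$

**Forecasts.** We have $(\mathcal C_w^\top1)(u')=p(wu')$. Integration over a subset of the coordinates is a contraction in $L^2(\nu)$, and $\|p(\cdot|w)\|\le e^{R^2/2}$. Thus (11) gives $\|\hat\mu-p(\cdot|w)\|\le Cm^{-1/2+\gamma/4}$. By Lemma 4, replacing $w$ by the whole regular history adds at most $C/m$. This proves the $L^2$ bound.

Write $p=p(\cdot|x_{1:t})$, and let $q$ be the clipped version of $\hat\mu$ before normalization. By (1), $p$ lies in the clipping interval, so $|p-q|\le|p-\hat\mu|$. Using $\log s\le s-1$ twice,
$$\mathrm{KL}(p\|\hat p)\le\int\Big(p\log\frac pq-p+q\Big)d\nu\le\int\frac{(p-q)^2}q\,d\nu.$$
The region $|x|\le2\sqrt n$ contributes at most $e^{O(\sqrt n)}m^{-1+\gamma/2}$. The integrand is always at most $e^{3a|x|+a^2/2}$, so the rest contributes $O(1/m)$. This proves the KL bound. It also shows that the divergence is bounded by a constant for every history and every training sample.

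A $\chi^2$ variable with $dj$ degrees of freedom exceeds $(2d+4)j+4n$ with probability at most $e^{-j}/m$. Summing over $j$ shows that $X_{1:t}$ is regular with probability at least $1-1/m$, for each $t$. The bound in expectation follows.

**Cost.** By (4), $\dim\mathcal F=\int\|\varphi\|^2d\nu\le m^{2b}$. Training forms $L+1$ tensors of order three and one SVD. A forecast uses a bounded number of tensor contractions and matrix products. Up to logarithmic factors, the costs are $m^{1+6b}$ and $m^{6b}$, and $6b<\gamma$.

**One trajectory.** Replace the noiseless signal in each window by a function of the symbols within distance $n^2/3$ of that window. Each entry changes by at most $C\rho^{n^2/3}$. Since the noise is Gaussian, the law of the sample changes by at most $CmL\rho^{n^2/3}$ in total variation. The same bound applies to i.i.d. windows.

By (F2), the modified windows are within $Cm\rho^{n^2/3}$ of independent. All these errors are $o(m^{-2})$, so the total failure probability remains at most $1/m$. ∎
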